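# Sigmoid Self-Attention Can Have Higher Sample Complexity than Softmax Self-Attention: The Sparse Regime of the Mixture-of-Experts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan et al. compare sigmoid and softmax self-attention by viewing both as mixtures of experts with quadratic scores. In the sparse regime, where the over-specified true gates are constant, they report a tie: about $\epsilon^{-4}$ samples give accuracy $\epsilon$ under either gate. We show that this bound is unattainable for the sigmoid gate, and that the tie breaks in favor of softmax. Suppose that a true expert with gate value $w$ is fitted by $m$ experts. Softmax gates need $\Theta(\epsilon^{-4m})$ samples. Sigmoid gates never need fewer, need polynomially more once $w>1-1/\sqrt3$, and need $\Omega(\epsilon^{-(8m-8)})$ when $w$ is near one. For $m=2$ we find the exact exponent for every $w$. The gap extends to the experts. For $w$ near one, GELU experts need $\epsilon^{-8m/3+O(1)}$ samples or more under sigmoid gating, while $O(\epsilon^{-2m})$ suffice under softmax gating with the same true regression function. Deleting the linear term from the scores restores $\Theta(\epsilon^{-4})$ for all $m$ and $w$.

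## 1 Introduction

Self-attention [15] averages value vectors with softmax weights. Ramapuram et al. [11] found that an entrywise sigmoid can replace the softmax at lower computational cost, which raises the question of which mechanism needs less data. Yan et al. [17] study this through a mixture-of-experts (MoE) regression model with more fitted experts than true ones. They observe that several sigmoid gates can merge into one only if that gate is constant, and call this case the *sparse regime*. There they state the rate $n^{-1/4}$, up to logarithms, for all over-specified gating and expert parameters. They conclude that GELU experts need $O(\epsilon^{-4})$ samples under both gates.

For the gating parameters, that rate would be a large improvement over softmax. With quadratic softmax scores, the rate is governed by the polynomial system of Ho and Nguyen [1, 3], whose order Zhang and Zhang [18] recently proved to be $2m$. We identify the corresponding order for the sigmoid. It measures how nearly a sum of $m$ sigmoids of quadratics can equal a constant $w<1$, and it is never smaller than $2m$.

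**Contributions.** Our results are summarized below and in Table 1. Throughout, $w_c:=1-1/\sqrt3\approx0.423$.

*1. Exact rates for the gates.* We express the sample complexity, and the exact rate of least squares, through a single integer. We compute it for $m=2$ and find a phase transition at $w_c$. For every $m$, the sigmoid is strictly slower than softmax when $w>w_c$. This range includes the zero bias $w=1/2$ used in the sparse-regime experiments of [17]. For $w$ near one, the sigmoid needs nearly the square of the softmax sample size.

*2. A separation for the experts.* For $m\ge5$ and $w$ near one, GELU experts need polynomially more samples under sigmoid gating than under softmax gating. For every $w$, their exponent under sigmoid gating grows at least linearly in $m$.

*3. Where $\epsilon^{-4}$ is correct.* With partially quadratic scores, the rate stated in [17] holds for GELU experts and is optimal (Appendix C).

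**Table 1.** The exponent $a$ in the sample complexity $\epsilon^{-a}$ of Definition 1, for fully quadratic scores.

| Target | Sigmoid | Softmax |
|---|---|---|
| Gates, $m=2$, with $w<w_c$, $w=w_c$, $w>w_c$ | $8,\ 12,\ 10$ | $8$ |
| Gates, every $w$ | $\ge4m$ | $4m$ |
| Gates, $w>w_c$ | $\ge4m+2$ | $4m$ |
| Gates, $w$ near $1$ | $\ge8m-8$ | $4m$ |
| Experts, $m\ge5$, $w$ near $1$ | $\ge2m+2\lfloor(m-2)/3\rfloor$ | $\le2m$ |

## 2 Background: Self-Attention and MoEs

**Self-attention.** Let $x_1,\dots,x_N$ be tokens, written as rows, and let $\sigma(z)=1/(1+e^{-z})$. Row $i$ of a sigmoid attention head is $\sum_j\sigma(x_iBx_j^\top)\,x_jW_V$. A softmax head normalizes the same scores over $j$.

**Self-attention as an MoE.** Each score is quadratic in the concatenated input $x$. Following [1, 17], we give every summand its own parameters and study
$$f_G(x)=\sum_{i=1}^N\mathcal G_i(x)\,\mathcal E(x,\eta_i),\qquad s_i(x)=x^\top A_ix+b_i^\top x+c_i .$$
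Here $G=(A_i,b_i,c_i,\eta_i)_{i\le N}$ and each $A_i$ is symmetric. The gate is $\mathcal G_i=\sigma(s_i)$ in the sigmoid model and $\mathcal G_i=e^{s_i}/\sum_le^{s_l}$ in the softmax model. These scores are *fully quadratic*. They are *partially quadratic* if all $b_i$ are constrained to be zero.

## 3 Problem Setup

We observe $n$ independent pairs with $Y=f(X)+\varepsilon$. The law $\mu$ of $X\in\mathbb R^d$ has a Lebesgue density and bounded support, and $\varepsilon\sim\mathcal N(0,\nu)$ is independent of $X$, with $\nu>0$. The experts are GELU units,
$$\mathcal E(x,\eta)=g(\alpha^\top x+\beta),\qquad \eta=(\alpha,\beta),\qquad g(z)=z\Phi(z),$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. We omit an outer scalar weight, because it could not be separated from a constant gate.

The true regression function has constant gates:
$$f_*(x)=\sum_{j=1}^{N^*}w_j\,g(z_j(x)),\qquad z_j(x)=\alpha_j^{*\top}x+\beta_j^*.$$
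We assume $w_j\in(0,1)$, $\alpha_j^*\ne0$, and $\eta_j^*\ne\pm\eta_l^*$ for $j\neq l$. We write $w=w_1$. For the softmax model we also assume $\sum_jw_j=1$ and normalize $s_N\equiv0$. The same $f_*$ then belongs to both models.

**Over-specification.** The first true expert is fitted by $m\ge2$ experts and each other one by a single expert. Thus $N=N^*+m-1$, and the Voronoi cells are $\mathcal A_1=\{1,\dots,m\}$ and $\mathcal A_j=\{m+j-1\}$ for $j\ge2$. The gate loss and the expert loss are
$$\mathcal L_g(G)=\max_i\max\{\|b_i\|,\|A_i\|^{1/2}\},\qquad \mathcal L_e(G)=\max_j\max_{i\in\mathcal A_j}\|\eta_i-\eta_j^*\|.$$
We work in the local model
$$\mathcal M=\{G:\ \max_i|c_i|\le K,\ \mathcal L_g(G)\le\rho,\ \mathcal L_e(G)\le\rho\}.$$
All results hold for every sufficiently large $K$ and then every sufficiently small $\rho>0$. Dividing the first true gate into $m$ equal parts gives a $G_*\in\mathcal M$ with $f_{G_*}=f_*$.

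**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m,K,f_*,\mu,\nu$, but not on $G$, $n$ or the small accuracy $\epsilon$. The *order* of an analytic function of $t$ is its order of vanishing at $t=0$. Polynomials of bounded degree carry any fixed norm.

**Least squares estimation.** Let $\widehat G_n$ minimize $\sum_{i\le n}(Y_i-f_G(X_i))^2$ over $\mathcal M$. We use the standard bound
$$\|f_{\widehat G_n}-f_*\|_{L^2(\mu)}=O_P\big(\sqrt{\log n/n}\big)\quad\text{when } f=f_*. \tag{1}$$
It holds for every bounded class that contains $f_*$ and is uniformly Lipschitz in a compact finite-dimensional parameter; see [14] and [17, Proposition 1].

**Sample complexity.** To obtain lower bounds for all procedures, we count the samples needed to rule out parameters that are $\epsilon$ away from the truth.

**Definition 1.** Let $n_g(\epsilon)$ be the least $n$ for which some test of $f=f_*$ against $\{f_G:G\in\mathcal M,\ \mathcal L_g(G)\ge\epsilon\}$ has both error probabilities at most $1/3$. Define $n_e(\epsilon)$ in the same way from $\mathcal L_e$.

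An estimator with accuracy $\epsilon/3$ and confidence $2/3$ throughout $\mathcal M$, up to relabeling within $\mathcal A_1$, yields such a test by thresholding its loss. Our lower bounds are therefore also minimax lower bounds for estimation, in $\mathcal M$ and in any larger model.

**An obstacle to strong identifiability.** Theorem 1 of [17] assumes linear independence of the first and second derivatives of $F=\sigma(x^\top Ax+b^\top x+c)\mathcal E(x,\eta)$ in $(A,b,\eta)$ at $(A,b)=(0,0)$. At that point, however,
$$\partial F/\partial A_{11}=\sigma'(c)x_1^2\mathcal E,\qquad \partial^2F/\partial b_1^2=\sigma''(c)x_1^2\mathcal E .$$
No expert satisfies the assumption, so cancellations of higher order must be counted.

**Definition 2 (Flatness order).** Let $r_\sigma(m,w)$ be the supremum of the order of
$$S(t)=\sum_{i=1}^m\sigma(q_i(t))-w$$
over real polynomials $q_1,\dots,q_m$ of degree at most two, not all constant.

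If $\sigma$ is replaced by $\exp$, the supremum is exactly $2m$ for every $w>0$ [18, Theorem 2.2].

## 4 Sample Complexity of Sigmoid Self-Attention

### 4.1 Gating Parameters

**Theorem 1.** *Let $m\ge2$ and $w\in(0,1)$.*

*(a) The order $r_\sigma(2,w)$ equals $4$ if $w<w_c$, equals $6$ if $w=w_c$, and equals $5$ if $w>w_c$.*

*(b) We have $2m\le r_\sigma(m,w)\le2^{m+1}-2$. If $w>w_c$, then $r_\sigma(m,w)\ge2m+1$.*

*(c) There is $\bar w_m<1$ such that $r_\sigma(m,w)\ge4m-4$ for all $w\in(\bar w_m,1)$.*

The proof is in Appendix B.1.

**Example.** At the critical value, $q_\pm(t)=-\log(2+\sqrt3)\pm t-t^2/(2\sqrt3)$ satisfy $\sigma(q_+)+\sigma(q_-)=w_c+O(t^6)$.

Part (c) uses a mechanism that exponentials lack. The identity $\sigma(t)+\sigma(-t)=1$ is unavailable when $w<1$, but a slight shift of both scores leaves a small *negative* multiple of $\sigma'(t)$. This function is a positive mixture of the functions $e^{-\xi t^2}$. Gaussian quadrature in the variable $t^2$ then cancels four orders for each additional gate.

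The flatness order determines the statistical rates.

**Theorem 2.** *Put $r=r_\sigma(m,w)$ in the sigmoid model and $r=2m$ in the softmax model. Then, for all $G\in\mathcal M$,*
$$\|f_G-f_*\|_{L^2(\mu)}\gtrsim\mathcal L_g(G)^r+\mathcal L_e(G)^{r/2}. \tag{2}$$
*Moreover, $n_g(\epsilon)\asymp\epsilon^{-2r}$ and $n_e(\epsilon)\lesssim\epsilon^{-r}$. When $f=f_*$,*
$$\mathcal L_g(\widehat G_n)=O_P(n^{-1/(2r)}),\qquad \mathcal L_e(\widehat G_n)=O_P(n^{-1/r}),$$
*and $\liminf_n\mathbb P\big(\mathcal L_g(\widehat G_n)\ge c\,n^{-1/(2r)}\big)>0$ for some $c>0$.*

The proof is in Appendix B.2. We note two consequences.

*(i) One redundant expert.* For $m=2$ and zero true bias, least squares estimates the gates at the exact rate $n^{-1/10}$ under sigmoid gating. Under softmax gating the exact rate is $n^{-1/8}$.

*(ii) Other experts.* The lower bound on $n_g$ perturbs only the gates, so it holds for every bounded expert function. No choice of such experts yields the gating rates of [17, Theorem 1].

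### 4.2 GELU Experts

Rescaling the argument of a GELU unit produces Gaussian factors, which a quadratic gate can imitate. Slow estimation of the gates therefore spreads to the experts.

**Theorem 3.** *Consider the sigmoid model with $m\ge5$.*

*(a) For every $w\in(0,1)$, we have $n_e(\epsilon)\gtrsim\epsilon^{-(4\lfloor(m+1)/3\rfloor-2)}$.*

*(b) There is $\tilde w_m<1$ such that, for all $w\in(\tilde w_m,1)$,*
$$n_e(\epsilon)\gtrsim\epsilon^{-2m-2\lfloor(m-2)/3\rfloor}.$$

The proof is in Appendix B.3.

**Sample complexity comparison under the sparse regime.** Take $\sum_jw_j=1$ and $w>\tilde w_m$, so that the data have the same law in both models. By Theorem 2, softmax experts need $O(\epsilon^{-2m})$ samples. Sigmoid experts need more by a factor of order at least $\epsilon^{-2\lfloor(m-2)/3\rfloor}$. For $m=5$, this is $\Omega(\epsilon^{-12})$ against $O(\epsilon^{-10})$. Both models are identifiable in the sense of (2), so the comparison is between finite sample sizes.

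## 5 Conclusion

In the sparse regime with fully quadratic scores, sigmoid gates are never easier to estimate than softmax gates. Both the gates and the experts can be polynomially harder. Like [17], we work with untied MoE parameters. Our upper bounds are local and assume constant true gates, and we make no claim about the dense regime. Theorem 3 concerns testing and uniform estimation, and does not determine the pointwise expert rate of least squares. The exact value of $r_\sigma(m,w)$ for $m\ge3$ and the exact expert exponents remain open.

---

# Supplement

Appendix A discusses related work, Appendix B proves the results of Section 4, and Appendix C treats partially quadratic scores.

## A Related Works

Nguyen et al. [8] introduced the two regimes for sigmoid gates with linear scores, and Yan et al. [17] carried them over to quadratic scores. Later work treats sigmoid-gated classification [9] and gated attention [7]. The lower bounds in these papers concern polynomial or input-independent experts, or a temperature parameter. Akbarian et al. [1] connected quadratic softmax gates to the Ho–Nguyen system. Their independence condition excludes experts with $\partial_\alpha\mathcal E=x\,\partial_\beta\mathcal E$, so we prove the softmax bound for GELU directly.

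The closest work is that of Zhang and Zhang [18], who settle the conjecture of [3] for exponential weights. They combine Gauss–Hermite quadrature, also used in [16], with the Gaussian zero count of [4]. Both tools enter our proof of Theorem 1(b). They also show that softmax models can lose identifiability when every true expert is duplicated, which our singleton cells prevent. Voronoi losses come from [5], and the distinction between pointwise and uniform mixture rates is developed in [2].

The symmetry $\sigma(t)+\sigma(-t)=1$ is familiar from the identifiability of neural networks [13]. The mixture representation of $\sigma'$ is the Pólya–Gamma identity [10]. The quantity $J$ in Appendix B.1 is the numerator of the classical affine curvature of a plane curve. The inequality in Appendix C is an infinitesimal form of the convexity of $\{z:\sum_i\sigma(z_i)\le1\}$, a type of convexity known in wireless power control [6, 12].

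## B Proofs of the Results in Section 4

We repeatedly use the implicit function theorem in the following form. Suppose that a smooth system has a solution at which its derivative in the unknowns is surjective. Then it has solutions for all nearby parameter values, and these can be chosen to depend smoothly on the parameters.

### B.1 Proof of Theorem 1

**Step 1 - The upper bound in (b).** First, $S\not\equiv0$. If some $q_i$ tends to $+\infty$ in one direction, then $\liminf S\ge1-w>0$ in that direction. Otherwise every nonconstant $q_i$ tends to $-\infty$, and $S(\infty)<S(0)$.

Next, $S$ has the same order as
$$S(t)\prod_i(1+e^{q_i(t)})=\sum_{I\subseteq\{1,\dots,m\}}(|I|-w)\exp\Big(\sum_{i\in I}q_i(t)\Big).$$
After multiplication by $e^{Ct^2}$ with $C$ large, this equals $\int e^{tx}h(x)\,dx$. Here $h$ is a nonzero linear combination of at most $2^m$ Gaussian densities.

If the order is $r$, then $h$ is orthogonal to all polynomials of degree below $r$, so it changes sign at least $r$ times. A nonzero combination of $L$ univariate Gaussian densities changes sign at most $2(L-1)$ times. This is [4, Proposition 7] for distinct variances, and the general case follows by perturbation. Hence $r\le2^{m+1}-2$. In particular, the supremum in Definition 2 is attained.

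**Step 2 - Two gates.** Put $u=-(q_1+q_2)/2$ and $v=(q_1-q_2)/2$. Then
$$\sigma(q_1)+\sigma(q_2)=1-\frac{\sinh u}{\cosh u+\cosh v}.$$
The $u$-derivative of this expression is negative. Its level set at $w$ is $u=\psi(v)$, where
$$\psi(v)=u_0+\operatorname{arsinh}(\kappa\cosh v),\qquad\tanh u_0=1-w,\qquad\kappa=\sinh u_0 .$$
So $S$ has the same order as $u(t)-\psi(v(t))$. With $C=\cosh v$,
$$\psi''=\kappa(1+\kappa^2)\,C\,(1+\kappa^2C^2)^{-3/2}>0 .$$

If $v(t)$ is constant, the order is at most $2$. If $v=v_0+at^2$ with $a\ne0$, the $t^4$ coefficient of $\psi(v(t))$ is nonzero, so the order is at most $4$.

Otherwise, rescale $t$ so that $v=v_0+t+at^2$. The quadratic $u(t)$ can match the coefficients of $\psi(v(t))$ through degree two. Write $\psi_k=\psi^{(k)}(v_0)$. The coefficients of degrees three, four and five are
$$\psi_2a+\frac{\psi_3}6,\qquad\frac{\psi_2a^2}2+\frac{\psi_3a}2+\frac{\psi_4}{24},\qquad\frac{\psi_3a^2}2+\frac{\psi_4a}6+\frac{\psi_5}{120}.$$
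The first vanishes exactly when $a=-\psi_3/(6\psi_2)$, so order at least $4$ is always attainable. Let $J=3\psi''\psi''''-5(\psi''')^2$. For this $a$, the second coefficient equals $J(v_0)/(72\psi_2)$. If it vanishes too, the third equals $J'(v_0)/(360\psi_2)$.

Now $((\psi'')^{-2/3})''=-\tfrac29(\psi'')^{-8/3}J$, and $(\psi'')^{-2/3}$ is a positive constant times $C^{-2/3}+\kappa^2C^{4/3}$. Using $(C^p)''=p^2C^p-p(p-1)C^{p-2}$, we find that $J$ is a strictly negative function times
$$J_0(v)=8\kappa^2C^4+2(1-\kappa^2)C^2-5 .$$
The function $J_0$ is even and unbounded, has positive derivative for $v>0$, and satisfies $J_0(0)=6\kappa^2-3$. Since $\kappa^2=(1-w)^2/(1-(1-w)^2)$, there are three cases.

- If $w<w_c$, then $J$ has no zero, and the maximal order is $4$.
- If $w>w_c$, then $J$ has exactly two zeros, both simple, and the maximal order is $5$.
- If $w=w_c$, then $J(0)=J'(0)=0$. The maximal order is at least $6$, and it equals $6$ by Step 1.

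This proves (a).

**Step 3 - Adding gates.** Call $(q_1,\dots,q_k)$ *$D$-regular* if two conditions hold. First, $S=\sum_i\sigma(q_i)-w=O(t^D)$. Second, the map from the coefficients of the $q_i$ to the Taylor coefficients of $S$ of degrees $0,\dots,D-1$ has surjective derivative at this tuple.

**Lemma 1.** *Suppose that a $D$-regular $k$-tuple has a negative $t^D$ coefficient in $S$. Then for every $l\ge1$ there is a $(D+2l)$-regular $(k+l)$-tuple whose entries are not all constant.*

*Proof.* Rescale $t$ so that the coefficient is $-1$. Let $P=t^D+\sum_{j<D}P_jt^j$. By regularity, for small $\tau$ we can perturb the tuple, smoothly in $(\tau,P)$, so that the $t^j$ coefficient of $S$ is $-\tau^{D-j}P_j$ for each $j<D$. Replace $t$ by $\tau t$ in this tuple, and append the $l$ scores
$$\log(\tau^Dp_i)+\xi_it-t^2/2 .$$
For the enlarged tuple, the Taylor coefficients of $\tau^{-D}S$ extend smoothly to $\tau=0$. There they are the coefficients of
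$$F(t)=\sum_{i\le l}p_ie^{\xi_it-t^2/2}-P(t).$$

Let $Z\sim\mathcal N(0,1)$. The Hermite polynomials satisfy $t^je^{t^2/2}=\mathbb E[\mathrm{He}_j(Z)e^{tZ}]$. Hence $F=O(t^{D+2l})$ is equivalent to
$$\sum_{i\le l}p_iT(\xi_i)=\mathbb E[\Pi(Z)T(Z)]\quad\text{for all polynomials $T$ with }\deg T<D+2l. \tag{3}$$
Here $\Pi=\mathrm{He}_D+\sum_{j<D}P_j\mathrm{He}_j$ ranges over all monic polynomials of degree $D$.

Take the Gauss–Hermite rule with $D+l$ nodes, which is exact through degree $2D+2l-1$. Let $\Pi$ vanish at the $D$ smallest nodes, and let the $\xi_i$ be the other nodes. Let $p_i$ be the weight of $\xi_i$ times $\Pi(\xi_i)$. Then $p_i>0$ and (3) holds.

A functional that annihilates the derivative of (3) in $(p,\xi,P)$ is a polynomial $T$ of degree below $D+2l$ with
$$T(\xi_i)=T'(\xi_i)=0\ \text{ for all } i,\qquad\mathbb E[H(Z)T(Z)]=0\ \text{ whenever }\deg H<D .$$
Thus $T=H\prod_i(x-\xi_i)^2$ for some $H$ of degree below $D$. Testing against this $H$ gives $T=0$. The derivative is therefore invertible. For small $\tau>0$ the system has a solution at which it is still invertible, and this gives the required regular tuple. ∎

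Applying Lemma 1 with $D=2$ to the single score $\sigma^{-1}(w)-t^2$ gives a $2m$-regular $m$-tuple. Hence $r_\sigma(m,w)\ge2m$.

For $w>w_c$, take a pair of order exactly $5$ from Step 2. Replacing $t$ by $-t$ if necessary makes its leading coefficient negative. We check that it is $5$-regular.

Put $\sigma_i'=\sigma'(q_i(t))$. The image of the derivative consists of the series $\sigma_1'h_1+\sigma_2'h_2$ modulo $t^5$, with $\deg h_i\le2$. The choice $h_i=q_i'$ gives $S'$, so the image contains $t^4$. Since $v'(0)\ne0$ and $S'(0)=0$, both $q_i'(0)$ are nonzero. As $S'\equiv0$ modulo $t^4$,
$$\sigma_1'h_1+\sigma_2'h_2\equiv\frac{\sigma_1'}{q_2'}\,(q_2'h_1-q_1'h_2)\pmod{t^4}.$$
The polynomials $q_1',q_2'$ are linearly independent. Otherwise $u$ would be an affine function of $v$, and $\psi''>0$ would force the order to be at most $2$. Hence $q_2'h_1-q_1'h_2$ ranges over all polynomials of degree at most three. The pair is thus $5$-regular, and Lemma 1 gives $r_\sigma(m,w)\ge5+2(m-2)$. This completes (b).

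**Step 4 - A quadrature rule for $\sigma'$.** Let
$$\Omega=\sum_{k\ge1}\frac{Z_k}{\pi^2(2k-1)^2},$$
where the $Z_k$ are independent $\mathrm{Gamma}(2,1)$ variables. The product formula for $\cosh$ gives
$$4\sigma'(t)=\cosh^{-2}(t/2)=\mathbb Ee^{-\Omega y},\qquad y:=t^2 .$$
The variable $\Omega$ has a finite moment generating function near zero. Its density $\omega$ is log-concave, because log-concavity is preserved by convolution and weak limits. It is also the convolution of a rescaled $\mathrm{Gamma}(2,1)$ density with a law having all moments. Hence $\omega$ is absolutely continuous on $\mathbb R$, and $\mathbb ET'(\Omega)=-\int T\omega'$ for every polynomial $T$.

We identify a polynomial $T$ with the functional $F\mapsto T(-\partial_y)F(0)$ on power series in $y$. This functional sends $e^{-\xi y}$ to $T(\xi)$ and $ye^{-\xi y}$ to $-T'(\xi)$.

**Lemma 2.** *For every $l\ge0$ there are reals $\gamma_0,\gamma_1$, weights $p_i>0$ and distinct nodes $\xi_i>0$ such that*
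$$U_0(y):=1+\sum_{i\le l}p_ie^{-\xi_iy}-(\gamma_0+\gamma_1y)\,\mathbb Ee^{-\Omega y}=O(y^{2l+2}). \tag{4}$$
*The derivative of these $2l+2$ equations in $(\gamma_0,\gamma_1,p,\xi)$ is invertible. Equivalently, the only $T$ of degree at most $2l+1$ with $\mathbb ET(\Omega)=\mathbb ET'(\Omega)=0$ and $T(\xi_i)=T'(\xi_i)=0$ for all $i$ is zero.*

*Proof.* Define
$$L_\gamma(T)=\mathbb E[T(\Omega)-\gamma T'(\Omega)]=\int_0^\infty T\,(\omega+\gamma\omega').$$
Consider the quadratic form $B_\gamma(Q)=L_\gamma(xQ^2)$ on polynomials of degree at most $l$. It is positive definite at $\gamma=0$, while $B_\gamma(1)<0$ for large $\gamma$. Fix the least $\gamma>0$ at which it is not positive definite. Then $B_\gamma$ is positive semidefinite and singular.

The function $\omega+\gamma\omega'$ is positive on a set of positive measure, because $L_\gamma(1)=1$. It is also negative on such a set, because $B_\gamma$ is singular. Since $\omega'/\omega$ is nonincreasing, there is $x_*>0$ with $(x_*-x)(\omega+\gamma\omega')\ge0$ almost everywhere. Therefore
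$$x_*L_\gamma(Q^2)>B_\gamma(Q)\ge0\quad\text{for all }Q\neq0\text{ with }\deg Q\le l .$$

It follows that $L_\gamma$ has a Gauss rule with $l+1$ distinct real nodes and positive weights, exact through degree $2l+1$. In the Lagrange basis, $B_\gamma$ is diagonal, and each entry is a node times its weight. So one node is $0$ and the others are positive. Dividing by the weight at $0$ gives
$$T(0)+\sum_ip_iT(\xi_i)=\gamma_0\mathbb ET(\Omega)-\gamma_1\mathbb ET'(\Omega)\qquad(\deg T\le2l+1),$$
which is (4).

If $T$ satisfies the conditions in the last sentence of the lemma, this identity gives $T(0)=0$. Thus $T=cx\prod_i(x-\xi_i)^2$, and $\mathbb ET(\Omega)=0$ forces $c=0$. ∎

**Step 5 - Proof of (c).** Let $l=m-2$ and $\lambda=1-w$. Use the $m$ scores
$$\pm t-2\lambda(\gamma_0+\gamma_1t^2),\qquad\log(\lambda p_i)-\xi_it^2\quad(i\le m-2). \tag{5}$$
Then $S$ is even in $t$. The first two gates sum to $1-4\lambda(\gamma_0+\gamma_1y)\sigma'(t)+O(\lambda^2)$. So the Taylor coefficients of $S/\lambda$ extend smoothly to $\lambda=0$, where they are those of $U_0$. By Lemma 2, for every small $\lambda>0$ we can arrange $S=O(y^{2l+2})=O(t^{4m-4})$. ∎

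### B.2 Proof of Theorem 2

Write $\delta=\mathcal L_g(G)$, $\zeta=\mathcal L_e(G)$ and $M=2r+1$. By Theorem 1, $4\le r<\infty$. The constants in Steps 1–4 do not depend on $\rho\le1$.

**Step 1 - Linear independence.** Suppose that $\sum_j[U_j\Phi(z_j)+W_j\varphi(z_j)]=0$ holds $\mu$-almost everywhere, with polynomials $U_j,W_j$. We claim that all these polynomials vanish.

By analyticity, the identity holds on $\mathbb R^d$. Restricting to a generic line reduces the claim to $d=1$. Differentiating sufficiently often gives $\sum_j\widetilde W_j\varphi(z_j)=0$ with polynomials $\widetilde W_j$. The differences $z_j^2-z_l^2$ are nonconstant, so comparing growth at infinity gives $\widetilde W_j=0$ for all $j$.

Each $U_j\Phi(z_j)+W_j\varphi(z_j)$ is therefore a polynomial. Letting $z_j\to-\infty$ shows that it is zero. Letting $z_j\to+\infty$ then gives $U_j=0$, and hence $W_j=0$.

**Step 2 - Taylor expansion.** We have $g(z+\ell)=(z+\ell)\Phi(z)+\Gamma(z,\ell)\varphi(z)$, where
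$$\Gamma(z,\ell)=(z+\ell)\int_0^\ell e^{-uz-u^2/2}\,du=z\ell+(1-z^2/2)\ell^2+\cdots .$$
Each power of $\ell$ has a coefficient that is polynomial in $z$. Let $\Gamma_M$ be the truncation at $\ell^M$. For $i\in\mathcal A_j$, put $\ell_i=(\alpha_i-\alpha_j^*)^\top x+\beta_i-\beta_j^*$.

Let $\mathcal G_{i,k}$ be the homogeneous Taylor term of degree $k$ of $\mathcal G_i$ at $x=0$, and put $\overline{\mathcal G}_i=\sum_{k\le M}\mathcal G_{i,k}$. For $\delta>0$, the gates at $x$ equal the gates at $\delta x$ with the *normalized parameters* $(A_i/\delta^2,b_i/\delta,c_i)_i$. These range over a compact set. Hence $\|\mathcal G_{i,k}\|\lesssim\delta^k$ and $\mathcal G_{i,0}\gtrsim1$, and $|\mathcal G_i-\overline{\mathcal G}_i|\lesssim\delta^M$ on the support of $\mu$.

Define
$$U_j=\sum_{i\in\mathcal A_j}\overline{\mathcal G}_i\,(z_j+\ell_i)-w_jz_j,\qquad W_j=\sum_{i\in\mathcal A_j}\overline{\mathcal G}_i\,\Gamma_M(z_j,\ell_i),$$
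and set $v_G=\sum_j[U_j\Phi(z_j)+W_j\varphi(z_j)]$. On the support of $\mu$,
$$|f_G-f_*-v_G|\lesssim\delta^M+\zeta^M. \tag{6}$$
All the $v_G$ lie in one finite-dimensional space $V$ of functions of this form. By Step 1,
$$E:=\|v_G\|_{L^2(\mu)}\asymp\sum_j(\|U_j\|+\|W_j\|).$$

**Step 3 - The gates.** Let $S_{j,k}$ be the degree-$k$ part of $\sum_{i\in\mathcal A_j}\overline{\mathcal G}_i-w_j$. For $\delta>0$, we claim that
$$\max_j\ \max_{0\le k\le r}\ \delta^{-k}\|S_{j,k}\|\gtrsim1. \tag{7}$$
The left side is a continuous function of the normalized parameters, so it suffices to show that it is never zero.

Suppose that it is zero, and choose $u\in\mathbb R^d$ such that some $s_i(tu)$ is nonconstant in $t$. For every $j$,
$$\sum_{i\in\mathcal A_j}\mathcal G_i(tu)=w_j+O(t^{r+1}).$$
In the softmax model, dividing by $\mathcal G_N$ gives $\sum_{i\in\mathcal A_j}e^{s_i(tu)}=w_j/w_{N^*}+O(t^{r+1})$. In either model, the scores in singleton cells must be constant because $r\ge2$. The scores in $\mathcal A_1$ must be constant because $r$ is the maximal order. This contradiction proves (7).

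For $k\le r$, the degree-$(k+1)$ part of $U_j$ is
$$(\alpha_j^{*\top}x)\,S_{j,k}+O\big((\delta+\zeta)\delta^k\big). \tag{8}$$
For small $\rho$, (7) and (8) give $E\gtrsim\delta^r$.

**Step 4 - The experts.** As polynomials,
$$W_j=z_j\sum_{i\in\mathcal A_j}\overline{\mathcal G}_i\ell_i+(1-z_j^2/2)\sum_{i\in\mathcal A_j}\mathcal G_{i,0}\ell_i^2+O(\rho\zeta^2).$$
Evaluating at a fixed zero $x^{(j)}$ of $z_j$ gives $\sum_{i\in\mathcal A_j}\ell_i(x^{(j)})^2\lesssim E+\rho\zeta^2$.

The degree-four part of the first term is $O(\delta^2\zeta)$. That of the second term is
$$-\tfrac12(\alpha_j^{*\top}x)^2\sum_{i\in\mathcal A_j}\mathcal G_{i,0}\big((\alpha_i-\alpha_j^*)^\top x\big)^2 .$$
Hence $\sum_{i\in\mathcal A_j}\|\alpha_i-\alpha_j^*\|^2\lesssim E+\delta^2\zeta+\rho\zeta^2$. Together these bounds give $\zeta^2\lesssim E+\delta^2\zeta+\rho\zeta^2$, so $\zeta^2\lesssim E+\delta^4$ for small $\rho$.

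Since $r\ge4$ and $E\lesssim1$, we obtain $\delta^r+\zeta^{r/2}\lesssim E$. For small $\rho$, the remainder in (6) is then at most $E/2$. This proves (2).

**Step 5 - Sample complexity.** Let $(e_l)$ be an $L^2(\mu)$-orthonormal basis of $V$. Consider the vector with entries $n^{-1}\sum_i(Y_i-f_*(X_i))e_l(X_i)$. Its total variance is $O(1/n)$, uniformly over $\mathcal M$. Its mean is zero under $f_*$ and has norm at least $E/2$ under $f_G$. Thresholding its norm and applying Chebyshev's inequality give $n_g\lesssim\epsilon^{-2r}$ and $n_e\lesssim\epsilon^{-r}$.

Conversely, the Kullback–Leibler divergence between the two sample laws is $n\|f_G-f_*\|^2_{L^2(\mu)}/(2\nu)$. By Pinsker's inequality, distinguishing them requires
$$n\gtrsim\|f_G-f_*\|_{L^2(\mu)}^{-2}. \tag{9}$$
Take $q_1,\dots,q_m$ attaining the order $r$. In the softmax model, take them with $\sum_ie^{q_i(0)}=w/w_{N^*}$. Obtain $G_\tau$ from $G_*$ by setting $s_i(x)=q_i(\tau x_1)$ for $i\le m$. Then $\mathcal L_g(G_\tau)\asymp\tau$ and $\|f_{G_\tau}-f_*\|_{L^2(\mu)}\lesssim\tau^r$. So (9) gives $n_g\gtrsim\epsilon^{-2r}$.

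**Step 6 - Least squares.** With probability tending to one, the empirical norm $\|\cdot\|_n$ is within a factor two of the $L^2(\mu)$ norm on $V$. Let $\hat\varepsilon\in V$ be the empirical projection of the noise. Given such a design, $\sqrt{n/\nu}\,\hat\varepsilon$ is standard Gaussian in $(V,\|\cdot\|_n)$.

Put $\tau=n^{-1/(2r)}$. By (1), (2) and $M>2r$, the remainder (6) is $o_P(1/n)$ at each of $\widehat G_n$, $G_\tau$ and $G_*$. At these three points, the mean squared residual is therefore a common constant plus $\|\hat\varepsilon-v_G\|_n^2+o_P(1/n)$. Minimality and the triangle inequality give
$$\|v_{\widehat G_n}-v_G\|_n\le2\|\hat\varepsilon-v_G\|_n+o_P(n^{-1/2})\qquad\text{for }G\in\{G_*,G_\tau\}. \tag{10}$$
Since $v_{G_*}=0$, we get $\|v_{\widehat G_n}\|_{L^2(\mu)}=O_P(n^{-1/2})$. Step 4 now gives both upper rates.

For $v\in V$, let $\Lambda(v)$ be the norm of the degree-$(r+1)$ part of its coefficient $U_1$. This is a seminorm on $V$. By (8), $\Lambda(v_G)\lesssim\mathcal L_g(G)^r$ on $\mathcal M$, and $\Lambda(v_{G_\tau})\asymp n^{-1/2}$.

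The functions $\sqrt n\,v_{G_\tau}$ are bounded in $V$. So for each fixed $a>0$, the event $\|\hat\varepsilon-v_{G_\tau}\|_n\le a/\sqrt n$ has probability bounded away from zero. Choose $a$ small. On this event, apart from a set of vanishing probability, (10) gives $\Lambda(v_{\widehat G_n})\gtrsim n^{-1/2}$. Hence $\mathcal L_g(\widehat G_n)\gtrsim n^{-1/(2r)}$ there. ∎

### B.3 Proof of Theorem 3

**Step 1 - Reduction to two power series.** Put $z=z_1(x)$. For a small $\theta>0$, let $t=\sqrt\theta\,z$ and $y=t^2$. Give atom $i\le m$ the score $q_i(t)$ and the expert parameter $\chi_i\eta_1^*$, where $\chi_i=\sqrt{1+2\theta\Delta_i}$. Leave the other atoms at their true values.

In the identity $\Phi(\chi z)-\Phi(z)=z\varphi(z)\int_1^\chi e^{-(u^2-1)z^2/2}\,du$, substitute $u^2=1+2\theta v$. This gives
$$f_G-f_*=g(z)\,U(t)+\varphi(z)\,W(t),$$
where
$$U=\sum_{i\le m}\chi_i\sigma(q_i)-w,\qquad W=\sum_{i\le m}\chi_i\sigma(q_i)\,y\int_0^{\Delta_i}\frac{e^{-vy}}{\sqrt{1+2\theta v}}\,dv .$$

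Suppose that we find $(q_i,\Delta_i)$, continuous in $\theta\in[0,\theta_0]$, such that $U$ and $W$ are $O(t^{2R})$ and some $\Delta_i$ is nonzero at $\theta=0$. The biases are then bounded and $\mathcal L_g(G)\lesssim\sqrt\theta$, so $G\in\mathcal M$ for small $\theta$. Also $\mathcal L_e(G)\asymp\theta$ and $\|f_G-f_*\|_{L^2(\mu)}\lesssim\theta^R$. By (9), $n_e(\epsilon)\gtrsim\epsilon^{-2R}$.

**Step 2 - Proof of (a).** Let $k=\lfloor(m+1)/3\rfloor$ and $R=2k-1$, so that $m-k\ge R$. For $i\le k$, take
$$q_i=\log(\lambda p_i)-\xi_iy,\qquad\Delta_i=\xi_i'-\xi_i,$$
with a small $\lambda>0$. For $i>k$, take $\Delta_i=0$. Then $W/\lambda$ is a series in $y$ without constant term. It extends smoothly to $\lambda=\theta=0$, where it equals $\sum_{i\le k}p_i(e^{-\xi_iy}-e^{-\xi_i'y})$.

The choice $\xi_i=2i-2$, $\xi_i'=R-\xi_i$ and $p_i=\binom R{\xi_i}$ turns this sum into $(1-e^{-y})^R$. Its derivatives in the $\xi_i$ and $\xi_i'$ are nonzero multiples of $ye^{-jy}$ for $0\le j\le R$. By the Vandermonde determinant, they span $y,\dots,y^{R-1}$ modulo $y^R$. So for all small $(\lambda,\theta)$ we can solve $W=O(y^R)$, with $\Delta_1$ near $R$.

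These $k$ atoms contribute $O(\lambda)$ to each Taylor coefficient of $U$. For the other atoms, start from the $2(m-k)$-regular tuple of Appendix B.1. A small perturbation of it cancels this contribution through degree $2R-1$. Fixing a small $\lambda$ and applying Step 1 proves (a).

**Step 3 - Splitting quadrature nodes.** For (b), let
$$k=\lfloor(m-2)/3\rfloor\ge1,\qquad l=m-2-k\ge2k,\qquad R=m+k\le2l+2 .$$
Start from the rule of Lemma 2. Replace each of $k$ of its nodes $\xi$ by the two nodes $\xi\pm h$, each carrying half the weight. The derivative in Lemma 2 is invertible, so for small $h>0$ we can adjust the original $2l+2$ unknowns to restore $U_0=O(y^{2l+2})$. Fix such an $h$.

We now have $m-2$ distinct positive nodes $\xi_i$ with weights $p_i>0$. Among them are $k$ disjoint pairs of adjacent nodes with equal weights. Let $\iota$ exchange the two indices in each pair and fix all other indices. For small $h$, Lemma 2 and continuity give the following property.

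$(\ast)$ *If $\deg T\le2l+1$, $\mathbb ET(\Omega)=\mathbb ET'(\Omega)=0$, and $T(\xi_i)+T(\xi_{\iota(i)})=T'(\xi_i)+T'(\xi_{\iota(i)})=0$ for all $i$, then $T=0$.*

**Step 4 - Exchanging the split nodes.** Put $\lambda=1-w$ and use the scores (5). Give the first two atoms $\Delta=\lambda\Delta_0$. Give the atom with node $\xi_i$ the value $\Delta=\xi_i'-\xi_i$. From now on, $\gamma_0,\gamma_1,\Delta_0$ and all the $p_i,\xi_i,\xi_i'$ are independent unknowns.

Both $U/\lambda$ and $W/\lambda$ are series in $y$, and the second has no constant term. They extend smoothly to $\lambda=\theta=0$, where they equal
$$U_0=1+\sum_ip_ie^{-\xi_iy}-(\gamma_0+\gamma_1y)\mathbb Ee^{-\Omega y},\qquad W_0=\Delta_0y+\sum_ip_i\big(e^{-\xi_iy}-e^{-\xi_i'y}\big).$$
Take the values from Step 3, together with $\Delta_0=0$ and $\xi_i'=\xi_{\iota(i)}$. Then $U_0=O(y^R)$. Also $W_0\equiv0$, because paired weights are equal. The paired atoms have $\Delta=\pm2h\ne0$.

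**Step 5 - Surjectivity.** Consider the coefficients of $y^0,\dots,y^{R-1}$ in $U_0$ and of $y^1,\dots,y^{R-1}$ in $W_0$. A linear functional on them is a pair of polynomials $(T,\widetilde T)$ of degree below $R$ with $\widetilde T(0)=0$. Suppose that it annihilates the derivative at the point of Step 4. The unknowns give the following conditions.

- From $\gamma_0$ and $\gamma_1$: $\mathbb ET(\Omega)=\mathbb ET'(\Omega)=0$.
- From $\Delta_0$ and the $\xi_i'$: $\widetilde T'(0)=0$, and $\widetilde T'(\xi_i)=0$ for all $i$.
- From $\xi_i$: $T'(\xi_i)+\widetilde T'(\xi_i)=0$, and hence $T'(\xi_i)=0$.
- From $p_i$: $T(\xi_i)+\widetilde T(\xi_i)-\widetilde T(\xi_{\iota(i)})=0$.

Adding the last condition for $i$ and for $\iota(i)$ gives $T(\xi_i)+T(\xi_{\iota(i)})=0$. So $T=0$ by $(\ast)$.

It follows that $\widetilde T$ takes equal values at the two nodes of each pair. By Rolle's theorem, $\widetilde T'$ has a zero strictly between them. It therefore has at least $1+(m-2)+k=R-1$ distinct zeros, while its degree is at most $R-2$. Since $\widetilde T(0)=0$, we get $\widetilde T=0$.

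The derivative is thus surjective. For all small $(\lambda,\theta)$, the equations $U,W=O(y^R)$ have a solution near the point of Step 4, smooth in $(\lambda,\theta)$. For each fixed small $\lambda=1-w>0$, Step 1 applies with $R=m+k$. ∎

## C Additional Results: Partially Quadratic Scores

Without the linear terms, the slow rates disappear. This is not immediate for the sigmoid, since $\sigma''$ changes sign.

**Theorem 4.** *Constrain all $b_i$ to be zero. Then Theorem 2 holds with $r=4$ for both gates, every $m\ge2$ and every $w\in(0,1)$, and $n_e(\epsilon)\asymp\epsilon^{-4}$. In particular, least squares estimates all $A_i$ and $\eta_i$ at the rate $O_P(n^{-1/4})$.*

*Proof.* Appendix B.2 applies unchanged once we show that the maximal order over scores $q_i=c_i+a_it^2$, with $a\ne0$, is $4$. The coefficients of $t^0$ and $t^2$ can clearly be made zero. For exponentials, the $t^4$ coefficient $\frac12\sum_ie^{c_i}a_i^2$ is positive.

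For sigmoids, put $p_i=\sigma(c_i)$ and $v_i=p_i(1-p_i)$. We must show that
$$\sum_ip_i<1\ \text{ and }\ \sum_iv_ia_i=0\quad\Longrightarrow\quad\sum_iv_i(1-2p_i)a_i^2>0 .$$
This is clear if all $p_i<1/2$. Otherwise, say $p_1\ge1/2$, and put $p=1-p_1$. Then $\sum_{i\ge2}p_i<p\le1/2$. Some $a_i$ with $i\ge2$ is nonzero, so
$$Q:=\sum_{i\ge2}v_i(1-2p_i)a_i^2>0 .$$
For $i\ge2$ we have $p_i\le p$, and hence $(1-p_i)(1-2p)\le(1-p)(1-2p_i)$. By the Cauchy–Schwarz inequality,
$$(1-2p)\,v_1^2a_1^2\le Q\sum_{i\ge2}\frac{(1-2p)\,v_i}{1-2p_i}\le Q\,(1-p)\sum_{i\ge2}p_i<Q\,v_1 .$$
Thus $Q-(1-2p)v_1a_1^2>0$, which is the required inequality.

Finally, move two of the experts in $\mathcal A_1$ of $G_*$ to $\eta_1^*\pm\epsilon u$, with $u$ a unit vector. Their gates are equal, so the regression function changes by $O(\epsilon^2)$. By (9), $n_e(\epsilon)\gtrsim\epsilon^{-4}$. ∎
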